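# Cluster Screening: Efficient Learning of Graphical Models without Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the interactions of a discrete graphical model on $p$ variables from i.i.d. samples. The guarantees of general-purpose estimators are exponential in the total interaction strength at a node. We show that the relevant quantity is instead the smallest probability $q$ that two nodes are disconnected in a percolation process built from the interaction strengths. We give a parameter-free estimator whose time and sample complexity are polynomial in $p$ and $1/q$. It allows interactions of any fixed order, any finite alphabet, unbounded degrees, and any local fields that keep the one-node marginals away from zero. Conversely, on every weighted hypergraph $\Omega(1/q)$ samples are necessary, up to a constant rescaling of the temperature. When the strengths are uniform and $q$ is bounded below, $O(\ln p)$ samples suffice. Hence a family of hypergraphs that is learnable from polynomially many samples at every temperature is learnable in polynomial time.

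## 1 Introduction

A graphical model writes the joint law of many random variables as a product of factors, each involving only a few of them. Reconstructing the factors from data separates direct interactions from induced correlations, a basic task in genetics, neuroscience and statistical physics. The networks met in these fields often contain hubs, that is, nodes of very large degree.

The first reconstruction algorithm, due to Chow and Liu [1], handles trees of any degree. Most later progress on graphs with cycles excluded hubs. Bresler, Mossel and Sly [2] treated maximum degree $d$ in time $p^{O(d)}$, and Bresler [3] obtained nearly quadratic time for Ising models. Vuffray, Misra, Lokhov and Chertkov [4] then introduced interaction screening, which reweights the samples so as to cancel the couplings of one spin. Its sample complexity is logarithmic in $p$ and singly exponential in the degree times the largest coupling. Higher orders and larger alphabets were treated in [5, 6, 7]. The best of these guarantees are exponential in the *width*, the largest total interaction strength at a node. They are polynomial only when the width is $O(\ln p)$.

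This exponential is usually justified by the lower bound of Santhanam and Wainwright [8]. That bound comes from cliques and says little about a given graph. Shanmugam, Tandon, Dimakis and Ravikumar [9] traced it to pairs of nodes joined by many short paths. Positive results beyond logarithmic width use special structure, such as bounded treewidth [10], an approximable partition function [11], local separators with correlation decay [12, 13], or random signs [14, 15]. Two questions remain. On which graphs can one learn arbitrary interactions of prescribed strength? When this is possible, can it be done efficiently?

We answer both questions, up to a constant factor in the temperature, for graphical models of any fixed order. Open each factor at random, at a rate proportional to its strength. Call two nodes *locked* if they are then connected with overwhelming probability. A locked pair can make learning impossible. We prove that without locked pairs all interactions can be learned in polynomial time. No correlation decay is assumed, and no partition function is computed.

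A hub is nearly determined by its neighbors, so screening it alone gives almost no signal. Our estimator screens a whole random cluster instead. Its ingredients have precedents: conditioning on a pair of samples to remove the fields [16], cluster moves for one or two replicas [17, 18], and contrastive-divergence updates [19]. The difficulty is that the clusters are built from the current estimate, which may be far from the truth. Our main new step shows that, without locked pairs, every set of nodes has many members that are isolated from the others with polynomial probability. From this we deduce that the $\ell_1$-regularized iteration drifts towards the truth from every starting point.

Section 2 defines the problem and the estimator and states the results. Section 3 contains the proofs, Section 4 gives examples, and Section 5 lists open questions.

## 2 Main Results

Let $V=\{1,\dots,p\}$, let $2\le k\le p$, and put $b=2^{k-1}$. Let $\mathcal X$ be a finite alphabet containing a letter $0$. A graphical model of order $k$ is a distribution on $\mathcal X^V$ of the form

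$$\mu(x)=\frac1Z\exp\Big(\sum_{i\in V}h_i(x_i)+\sum_{2\le|A|\le k}\psi_A(x_A)\Big).\tag{1}$$

Its *strengths* are any numbers $w_A\ge\max\psi_A-\min\psi_A$. The fields $h_i$ enter our bounds only through

$$s=\min_{i,a}\mu(x_i=a)\le 1/|\mathcal X|.$$

Up to a constant and one-node terms, $\ln\mu$ equals $\mathcal E_{\theta^*}$ for a unique vector of *couplings* $\theta^*$, where

$$\mathcal E_\theta(x)=\sum_{2\le|A|\le k}\ \sum_{a\in(\mathcal X\setminus0)^A}\theta_{A,a}\mathbf 1[x_A=a].$$

Möbius inversion gives

$$\theta^*_{A,a}=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln\mu(a_B,0_{V\setminus B}).\tag{2}$$

There are $M\le(p/s)^k$ couplings. We estimate all of them and treat the fields as nuisance parameters. If the nonzero couplings exceed $\alpha$ in absolute value, accuracy $\alpha/2$ recovers the structure by thresholding.

### 2.1 Locked Pairs and the Limits of Learning

For $t>0$, let $P_t$ be the percolation in which each set $A$ is open independently with probability $1-e^{-tw_A}$. *Clusters* are the connected components of the hypergraph of open sets, and $C_u$ is the cluster of $u$. We write $S\nleftrightarrow R$ if no cluster meets both $S$ and $R$. Define

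$$q_t=\min_{u\ne v}P_t(u\nleftrightarrow v).\tag{3}$$

Changing $t$ amounts to rescaling the inverse temperature. The following bound applies the mechanism of [8, 9] to an arbitrary weighted hypergraph.

**Theorem 1 (Cost of a Locked Pair).** *For any strengths $w$ there are a binary model with these strengths and $s=1/2$, and a pair $\{u,v\}$, with the following property. Let $\mu_0$ consist of $N\ge1$ independent copies of the model. Let $\mu_j$ be obtained by adding the potential $2\epsilon\mathbf 1[x_u=x_v]$ in copy $j$. An estimator that achieves $\|\widehat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $3/4$ under each of $\mu_0,\dots,\mu_N$ needs at least*

$$\frac{\ln(3N)}{6\epsilon^2q_{1/b}}$$

*samples.*

### 2.2 Regularized Cluster Screening Estimator

The estimator uses the samples in pairs $z=(x,y)$. For $\tau\in\{\pm1\}^V$, let $z^\tau=(x^\tau,y^\tau)$ be obtained by exchanging $x_i$ and $y_i$ wherever $\tau_i=-1$. The total energy of $z^\tau$ is an even polynomial in $\tau$ of degree at most $k$:

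$$\mathcal E_\theta(x^\tau)+\mathcal E_\theta(y^\tau)=\text{const}+\sum_{T\in\mathcal T}J_T(\theta;z)\,\tau_T,\qquad \tau_T=\prod_{i\in T}\tau_i.\tag{4}$$

Here $\mathcal T$ consists of the nonempty sets of even size at most $k$. Each $J_T$ is linear in $\theta$.

Given $\theta$ and $z$, open each $T\in\mathcal T$ independently with probability $1-\exp(-|J_T|-J_T)$. Call $T$ *cut* if it meets some cluster in an odd number of nodes. Put

$$G(\theta;z)=\sum_{T\in\mathcal T}\Big(\mathbf 1[T\text{ is cut}]-\lambda\operatorname{sign}J_T(\theta;z)\Big)\nabla_\theta J_T(\theta;z).\tag{5}$$

The probability that $u$ is a cluster by itself contains the factor $\exp(-\sum_{T\ni u}J_T)$. This is the screening weight of [4]. The boundary of every larger cluster is screened in the same way.

From $n$ independent pairs $z_1,\dots,z_n$, the *Regularized Cluster Screening Estimator* is computed by

$$\lambda=n^{-1/4},\qquad\theta^1=0,\qquad\theta^{j+1}=\theta^j+n^{-1/2}G(\theta^j;z_j),\qquad\widehat\theta=\frac1n\sum_{j=1}^n\theta^j.\tag{6}$$

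**Theorem 2 (Error of Cluster Screening).** *There is an absolute constant $C$ such that, for every model (1) and every $n$,*

$$\mathbb E\|\widehat\theta-\theta^*\|_\infty\le\Big(\frac{p}{s\,q_b}\Big)^{Ck}n^{-1/4}.$$

The estimator needs no knowledge of the graph, the strengths, $s$ or $q_b$. One step costs $(p|\mathcal X|)^{O(k)}$ arithmetic operations. The coordinatewise median of independent runs achieves accuracy $\epsilon$ with probability $1-\delta$, using

$$(p/sq_b)^{O(k)}\,\epsilon^{-4}\ln(2/\delta)$$

samples and operations. The constant $C$ is large, and we have not optimized it. At bounded width the estimators of [4, 6, 7] need far fewer samples.

In the generality of Theorem 2, a power of $p$ is unavoidable (Section 4). With uniform strengths and some slack in the temperature, the logarithmic rate returns.

**Theorem 3 (Logarithmic Sample Complexity).** *Fix $k$ and $\beta,q,s_0,\epsilon>0$. There are a constant $K$ and an estimator with the following property. For every model (1) with $w_A\in\{0,\beta\}$, $q_{2b}\ge q$ and $s\ge s_0$, it uses $n=\lceil K\ln(p/\delta)\rceil$ samples and $np^K$ operations, and $\|\widehat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

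These theorems determine the learnable families. Let $\mathcal H$ be a family of hypergraphs with hyperedges of size at most $k$. Let $q_t(H)$ denote (3) with unit strengths on $H$. A *model over $\mathcal H$* has its potentials on the hyperedges of some unknown $H\in\mathcal H$ and on at most one further pair. To *learn* $\mathcal H$ is to reach accuracy $\epsilon$ with probability $3/4$ on all such models with strengths at most $\beta$ and $s\ge s_0$. This is required for every fixed $\beta,s_0,\epsilon$, and constants and exponents may depend on them.

**Corollary 4 (Learnable Families).** *The following are equivalent:*

1. *$\mathcal H$ can be learned from polynomially many samples.*
2. *$\mathcal H$ can be learned in polynomial time.*
3. *For every $t$, the quantity $1/q_t(H)$ is polynomially bounded on $\mathcal H$.*

*If $\mathcal H$ is closed under disjoint unions, it can be learned from $O(\ln p)$ samples if and only if $\inf_{H\in\mathcal H}q_t(H)>0$ for every $t$. In that case this sample size is attained in polynomial time.*

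## 3 Analysis

Until Section 3.4 we write

$$q=q_b,\qquad\rho=q^2/p^4,\qquad L=\ln(1/\rho)\ge1.$$

Theorem 2 rests on two statements about a pair $z$ of independent samples. The first says that the update (5) points towards $\theta^*$ on average, wherever $\theta$ is.

**Proposition 1.** *There is $\kappa\ge(q/p)^{O(k)}$ such that, for all $\theta$ and all $\lambda>0$,*

$$\mathbb E\langle G(\theta;z),\theta^*-\theta\rangle\ge\frac\lambda2\,\mathbb E\|J(\theta^*-\theta;z)\|_1-\frac{\lambda^2}{\kappa}.$$

The second says that the right-hand side controls every coupling.

**Proposition 2.** *There is $\kappa'\ge(sq/p)^{O(k)}$ such that $\mathbb E\|J(\vartheta;z)\|_1\ge\kappa'\|\vartheta\|_\infty$ for all $\vartheta$.*

### 3.1 Screening of Clusters

For $J\in\mathbb R^{\mathcal T}$, let $\pi_J(\tau)\propto\exp(\sum_TJ_T\tau_T)$. Let $Q_J$ be the percolation that opens each $T$ independently with probability $1-e^{-2|J_T|}$. We call a percolation *unlocked* if any two distinct nodes are disconnected with probability at least $q$. We call $J$ unlocked if $Q_J$ is.

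The maps $z\mapsto z^\tau$ form a group action. Fix a representative $z_0$ in each orbit.

**Lemma 1.** *Given its orbit, $z$ has the law of $z_0^\tau$ with $\tau\sim\pi_{J^*}$, where $J^*=J(\theta^*;z_0)$. Moreover, $Q_{J^*}$ can be coupled with $P_b$ so that each of its clusters lies in a cluster of $P_b$. In particular, $J^*$ is unlocked.*

*Proof.* Exchanges preserve the sum of the one-node terms of the two samples. So the probability of $z_0^\tau$ is proportional to $\pi_{J^*}(\tau)$. Every point of the orbit arises from equally many $\tau$, which gives the first claim.

For the same reason, $J^*_T=\sum_{A\supseteq T}c_{A,T}$, where $c_{A,T}$ is the coefficient of $\tau_T$ in $\psi_A(x_0^\tau)+\psi_A(y_0^\tau)$. This function takes values in an interval of length $2w_A$. Its variance under uniform $\tau$ is therefore at most $w_A^2$. It has at most $b-1$ nonconstant terms, so Parseval's identity and Cauchy–Schwarz give

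$$\sum_{T\in\mathcal T}|c_{A,T}|\le\sqrt{b-1}\,w_A\le bw_A/2.\tag{7}$$

Put independent Poisson numbers of marks, of mean $2|c_{A,T}|$, on the pairs $(A,T)$. The marked sets $T$ dominate $Q_{J^*}$. The marked sets $A$ contain them and, by (7), are dominated by $P_b$. ∎

Let $\tau\sim\pi_{J^*}$. *Drawing bonds with $J$* means that, given $\tau$, each $T$ is closed independently with probability $\exp(-|J_T|-J_T\tau_T)$. Since $J_T(\theta;z_0^\tau)=\tau_TJ_T(\theta;z_0)$, the estimator draws bonds with $J=J(\theta;z_0)$. Let $\omega$ be the collection of open sets, and let $\Delta=J^*-J$. Multiplying the weights gives

$$\mathbb P(\tau,\omega)\propto\exp\Big(\sum_T\Delta_T\tau_T\Big)\prod_{T\in\omega}(e^{2|J_T|}-1)\mathbf 1[J_T\tau_T>0].\tag{8}$$

An open set has even size and lies in one cluster. Hence the product in (8) is unchanged when all signs in a cluster are flipped.

**Lemma 2.** *Draw bonds with $J=J^*$.*

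*(a) Flipping $\tau$ on $C_u$ preserves the law of $(\tau,\omega)$.*

*(b) Given $C_u=S$ and the signs in $S$, the signs outside $S$ are distributed as under $\pi_{J'}$. Here $J'$ is $J^*$ with the entries of all sets meeting $S$ put to zero.*

*(c) Given $\tau$, the configuration $\omega$ is dominated by $Q_{J^*}$.*

*Proof.* Part (a) is (8) with $\Delta=0$, and (c) is immediate. For (b), $\mathbb P(C_u=S\mid\tau)$ is a function of the signs in $S$, times $\exp(-J^*_T\tau_T)$ for each $T$ meeting both $S$ and $V\setminus S$. These factors cancel the corresponding factors of $\pi_{J^*}$. ∎

### 3.2 Isolation in Percolation

In this subsection, $Q$ is any independent percolation on subsets of $V$ with opening probabilities below one. We use Harris's inequality: two increasing functions of independent variables are nonnegatively correlated, as are two decreasing ones.

Let $\mathcal C_S$ be the collection of open sets in the clusters that meet $S$. The next lemma is due to van den Berg, Häggström and Kahn [20] for graphs. Their Markov chain argument also works for hypergraphs, and we include it.

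**Lemma 3.** *Let $S,R$ be disjoint and nonempty. Given $S\nleftrightarrow R$, an increasing function $f$ of $\mathcal C_S$ and an increasing function $g$ of $\mathcal C_R$ have nonpositive covariance.*

*Proof.* Work conditionally on $S\nleftrightarrow R$. Given $\mathcal C_R$, the collection $\mathcal C_S$ is generated by independent percolation on the sets that avoid the clusters of $R$. So two functions of $\mathcal C_S$ that are monotone in the same direction have nonnegative conditional covariance. Their conditional expectations are monotone in $\mathcal C_R$ in the opposite direction. The same holds with $S$ and $R$ interchanged.

Start from the increasing functions $f_0=f$ and $g_0=-\mathbb E[g\mid\mathcal C_S]$. Define $f_j,g_j$ by conditioning alternately on $\mathcal C_R$ and on $\mathcal C_S$. The law of total covariance gives $\operatorname{Cov}(f_j,g_j)\ge\operatorname{Cov}(f_{j+1},g_{j+1})$. Each conditional law gives the empty collection a probability bounded below, so $f_j$ and $g_j$ tend to constants. Thus $-\operatorname{Cov}(f,g)=\operatorname{Cov}(f_0,g_0)\ge0$. ∎

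We now pass from separating pairs to isolating a node from a whole set. Harris's inequality alone would give probability $q^{m-1}$ in a set of size $m$. Part (a) below gives a polynomial bound. Part (b) is a case of an inequality of Kozma and Nitzan [21, Lemma 2].

**Lemma 4 (Isolation).** *Let $Q$ be unlocked and let $U\subseteq V$ have $m\ge1$ elements. For $u\in U$, put $I_u=\{u\nleftrightarrow U\setminus u\}$. Then*

$$\text{(a)}\ \prod_{u\in U}Q(I_u)\ge\Big(\frac{q^2}{m^4}\Big)^m,\qquad\text{(b)}\ \sum_{u\in U}Q(i\in C_u\mid I_u)\le1\quad\text{for every }i\notin U.$$

*Proof.* Assume $m\ge2$. For $W\subseteq U$, put $a(W)=Q(W\nleftrightarrow U\setminus W)$, so that $a(U)=1$. Split $W$ into nonempty parts $W_1,W_2$, and let $E=\{W_1\nleftrightarrow W_2\}$. By Lemma 3, the events $W_1\nleftrightarrow U\setminus W$ and $W_2\nleftrightarrow U\setminus W$ are nonpositively correlated given $E$. Together with Harris's inequality, this gives

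$$a(W_1)a(W_2)\ge Q(E)\,Q\big(E\cap\{W\nleftrightarrow U\setminus W\}\big)\ge Q(E)^2a(W).\tag{9}$$

If $|W|\ge2$, fix $v\in W$. The set $C_v\cap W$ is a proper subset of $W$ with probability at least $q$. Choose its most likely proper size, and then the most likely set of that size. This gives a split with

$$Q(W_1\nleftrightarrow W_2)\ge\frac qm\cdot\frac{|W_1|!\,|W_2|!}{|W|!}.$$

Split $U$ recursively in this way down to singletons. There are $m-1$ splits, and the factorials telescope. By (9),

$$\prod_{u\in U}a(\{u\})\ge\Big(\frac{(q/m)^{m-1}}{m!}\Big)^2\ge\Big(\frac q{m^2}\Big)^{2m}.$$

For (b), let $I=\bigcap_uI_u$. The event that the nodes of $U\setminus u$ lie in distinct clusters is decreasing in $\mathcal C_{U\setminus u}$. Lemma 3 therefore gives $Q(i\in C_u\mid I_u)\le Q(i\in C_u\mid I)$. On $I$, the events $\{i\in C_u\}$ are disjoint. ∎

Give the nodes weights $r_i\ge0$, and write $r(S)=\sum_{i\in S}r_i$. Call $C_u$ *light* if $r(C_u\setminus u)\le r_u/4$. Call $u$ *dominant* if $C_u$ is light with $Q$-probability at least $\rho^6/2$.

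**Lemma 5.** *Let $Q$ be unlocked and $r\ne0$. There are $m\ge1$ and sets $U_0\subseteq U$, with $|U_0|=m$ and $|U|\le2m$, such that:*

*(a) $r_u\ge p^{-k-2}\max_ir_i$ for all $u\in U_0$;*

*(b) $r(V\setminus U)\le r(U_0)/(12k)$;*

*(c) more than $m/3$ nodes of $U_0$ are dominant.*

*Proof.* Relabel so that $r_1\ge\dots\ge r_p$, and choose $m$ to maximize $m^{k+2}r_m$. Let $U_0$ be the first $m$ nodes and $U$ the first $\min(2m,p)$ nodes. Then (a) holds. Since $r_i\le r_m(m/i)^{k+2}$,

$$r(V\setminus U)\le\frac{mr_m}{(k+1)2^{k+1}}\le\frac{mr_m}{12k},$$

which gives (b). By Lemma 4,

$$\sum_{u\in U}\ln\frac1{Q(I_u)}\le2mL,\qquad\sum_{u\in U}\mathbb E[r(C_u\setminus u)\mid I_u]\le r(V\setminus U)\le\frac{mr_m}{24}.\tag{10}$$

Fewer than $m/3$ terms of the first sum exceed $6L$. Fewer than $m/3$ terms of the second exceed $r_m/8$. Each remaining $u\in U_0$ has $Q(I_u)\ge\rho^6$. By Markov's inequality, its cluster is light with conditional probability at least $1/2$. ∎

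### 3.3 Drift Towards the True Couplings

For a multilinear polynomial $f=\sum_Tf_T\tau_T$, put

$$\|f\|_1=\sum_T|f_T|,\qquad r_i=\sum_{T\ni i}|f_T|,\qquad f^S=\sum_{|T\cap S|\text{ odd}}f_T\tau_T.$$

Flipping the signs in $S$ turns $f$ into $f-2f^S$. Set $\gamma=\rho^6p^{-k-3}/16$. The next lemma replaces the covariance bound of [4, Lemma 7], which needs bounded degree.

**Lemma 6.** *Let $J^*$ be unlocked and $\tau\sim\pi_{J^*}$. Every $f$ of degree at most $j\le k$ satisfies $\mathbb E|f|\ge\gamma^j\|f\|_1$.*

*Suppose also that $|f_\emptyset|<\frac34\|f\|_1$. Apply Lemma 5 to $Q_{J^*}$ and $r$, and draw bonds with $J^*$. Then every dominant $u\in U_0$ satisfies*

$$\mathbb E\big[|f^{C_u}|\,;\,C_u\text{ light}\big]\ge\gamma^j\|f\|_1.\tag{11}$$

*Proof.* We use induction on $j$, for all unlocked $J^*$ at once. If $|f_\emptyset|\ge\frac34\|f\|_1$, then $|f|\ge\|f\|_1/2$ pointwise. This proves the claim for $j\ge1$, and the case $j=0$ is trivial.

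Otherwise $\max_ir_i\ge\|f\|_1/(4p)$, so $r_u\ge p^{-k-3}\|f\|_1/4$. Condition on a light value $S$ of $C_u$ and on the signs in $S$. Then $f^S$ is a polynomial of degree at most $j-1$ in the other signs. The terms with $T\cap S=\{u\}$ give distinct monomials, of total weight at least $r_u-r(S\setminus u)$. All other terms have total weight at most $r(S\setminus u)$. So this polynomial has norm at least $r_u/2$.

The model $J'$ of Lemma 2(b) is unlocked. By induction, the conditional mean of $|f^S|$ is at least $\gamma^{j-1}r_u/2$. Lightness is a decreasing event, so by Lemma 2(c) it has probability at least $\rho^6/2$. This proves (11). Finally, Lemma 2(a) gives $\mathbb E|f|\ge\mathbb E|f^{C_u}|$. ∎

*Proof of Proposition 1.* Condition on the orbit, and use the notation of (8). By (5),

$$\langle G,\theta^*-\theta\rangle\ge D+\lambda(\|J\|_1-\|J^*\|_1),\qquad D=\sum_{T\text{ cut}}\Delta_T\tau_T.\tag{12}$$

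We show that the mean of the right-hand side is at least $\frac\lambda2\|\Delta\|_1-\lambda^2/\kappa$. We may assume $\Delta\ne0$.

*Step 1: the screening term has nonnegative mean.* Condition on $\omega$ and on $\tau$ up to cluster flips. Then $D$ is a polynomial in the cluster signs, with at most $p^k$ terms and no constant term. Let $Y$ be its largest coefficient in absolute value.

By (8), the cluster signs have density proportional to $e^D$ with respect to the uniform law. Write $\mathbb E_0$ for the uniform expectation. The function $\Phi(t)=\ln\mathbb E_0e^{tD}$ is convex and vanishes at zero. So the conditional mean of $D$ is $\Phi'(1)\ge\Phi(1)$. Jensen's inequality, applied conditionally on the monomial with the largest coefficient, gives $\Phi(1)\ge\ln\cosh Y$. Hence

$$\mathbb ED\ge\mathbb E\ln\cosh Y\ge\tfrac13\,\mathbb E\min(Y,1)^2\ge0.\tag{13}$$

*Step 2: dense errors are corrected by the penalty.* Apply Lemma 5 to $Q_{J^*}$ and the weights $r$ of $f=\sum_T\Delta_T\tau_T$. Since $r(V)\le k\|\Delta\|_1$,

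$$\sum_{T\not\subseteq U}|\Delta_T|\le r(V\setminus U)\le\|\Delta\|_1/12.$$

The event $I_u$ forces every $T$ with $u\in T\subseteq U$ to be closed. Each $T$ has at least two nodes, so (10) gives $4\sum_{T\subseteq U}|J^*_T|\le2mL$.

For $T\subseteq U$, use $|J_T|-|J^*_T|\ge|\Delta_T|-2|J^*_T|$. For the other sets, use $|J_T|-|J^*_T|\ge-|\Delta_T|$. Summing,

$$\|J\|_1-\|J^*\|_1\ge\tfrac56\|\Delta\|_1-mL.$$

If $\|\Delta\|_1\ge3mL$, this is at least $\|\Delta\|_1/2$, and (13) finishes the proof.

*Step 3: other errors are detected by a cluster.* Suppose $\|\Delta\|_1<3mL$. Then $r(U_0)<3kmL$, so some dominant $u\in U_0$ has $r_u\le9kL$.

Given $\tau$, draw $\omega$ with $J$ and $\omega^*$ with $J^*$, using one shared uniform variable for each $T$. Given $(\tau,\omega^*)$, the sets closed in $\omega^*$ are closed in $\omega$ independently, each with probability at least $e^{-2|\Delta_T|}$.

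Let $S$ be the cluster of $u$ in $\omega^*$. If it is light, then $r(S)\le12kL$. So, with conditional probability at least $e^{-2r(S)}\ge\rho^{24k}$, the set $S$ is a union of clusters of $\omega$. In that event $2f^S$ is a difference of two values of the polynomial $D$, so $|f^S|\le p^kY$. Also $|f^S|\le r(S)\le12kL$. By (13), Cauchy–Schwarz and (11),

$$\mathbb ED\ge\frac{\rho^{24k}\,\mathbb E[(f^S)^2;S\text{ light}]}{3(12kLp^k)^2}\ge\kappa\|\Delta\|_1^2,\qquad\kappa=\frac{\rho^{24k}\gamma^{2k}}{3(12kLp^k)^2}.$$

The mean in (12) is therefore at least $\kappa\|\Delta\|_1^2-\lambda\|\Delta\|_1\ge\frac\lambda2\|\Delta\|_1-\lambda^2/\kappa$. ∎

To prove Proposition 2, we first bound the marginals of small sets.

**Lemma 7.** *Let $u\notin B$, and let $\mu(a,c)$ denote the probability that $x_u=a$ and $x_B=c$. Then*

$$P_b(u\nleftrightarrow B)\,\mu(a,c)\,\mu(a',c')\le\mu(a',c)\,\mu(a,c').\tag{14}$$

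*Consequently, every assignment to $m$ nodes has probability at least $(sq^2/m^4)^m$.*

*Proof.* Take a pair $(x,y)$ and draw bonds with the true couplings. Consider the event that $x$ shows $(a,c)$, that $y$ shows $(a',c')$, and that $C_u$ avoids $B$. By Lemmas 1 and 2(c), its probability is at least the left side of (14). Exchanging the samples on $C_u$ preserves the law and produces the values on the right side.

Summing (14) over $a'$ and $c$ gives $\mu(a,c')\ge s\,P_b(u\nleftrightarrow B)\,\mu(x_B=c')$. By Lemma 4(a), among any $m$ nodes one is disconnected from the others with probability at least $q^2/m^4$. The second claim follows by induction on $m$. ∎

*Proof of Proposition 2.* We first show that every $F=\mathcal E_\phi$ satisfies

$$\mathbb E|F(x)|\ge\gamma_1\|\phi\|_\infty,\qquad\gamma_1=\tfrac12(s\rho)^{2k}\Big(\frac\gamma{6p}\Big)^k.\tag{15}$$

Choose $(A,a)$ to maximize $(3p)^{|A|}|\phi_{A,a}|$. By Lemma 7, the event $\{x_A=a,\ y_A=0\}$ has probability at least $(s\rho)^{2k}$. On this event, consider the coefficient of $\tau_A$ in $\tau\mapsto F(x^\tau)$. Only sets containing $A$ contribute, and $A$ itself contributes $2^{-|A|}\phi_{A,a}$. There are at most $p^j$ supersets with $j$ further nodes. Each contributes at most $2^{-|A|}(3p)^{-j}|\phi_{A,a}|$ in absolute value. The coefficient therefore has absolute value at least $\frac12(6p)^{-k}\|\phi\|_\infty$. This absolute value is constant along the orbit. Applying Lemma 6 on the orbit proves (15).

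Now take distinct nodes $u,v$ in a set that carries a largest coordinate of $\vartheta$. Consider the mixed second difference of (4) in $\tau_u,\tau_v$, with $\theta=\vartheta$ and all other signs equal to $+1$. It equals $4\sum_{T\ni u,v}J_T(\vartheta;z)$. When $y_u=y_v=0$, it also equals

$$F(x)=\sum_{A\ni u,v}\sum_a\vartheta_{A,a}\Big(\mathbf 1[x_A=a]+\mathbf 1[x_u=a_u,\ x_v=a_v]\prod_{i\in A\setminus\{u,v\}}\mathbf 1[y_i=a_i]\Big).$$

For fixed $y$, this has the form $\mathcal E_\phi$. For sets $A\ni u,v$ with $|A|\ge3$, we have $\phi_{A,a}=\vartheta_{A,a}$. For $A=\{u,v\}$, the coefficient $\phi_{A,a}$ is $2\vartheta_{A,a}$ plus at most $M$ of those higher coefficients. Hence $\|\phi\|_\infty\ge\|\vartheta\|_\infty/M$. The event $y_u=y_v=0$ has probability at least $(s\rho)^2$. So (15) proves the claim with $\kappa'=(s\rho)^2\gamma_1/(4M)$. ∎

### 3.4 Approximate Separators

For Theorem 3 we show that the absence of locked pairs implies a separation property of the kind assumed in [12, 13].

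We use Talagrand's inequality [22]. Let $g(\zeta)$ be the probability of a decreasing event when finitely many coordinates are open independently with probability $\zeta$. If every coordinate is pivotal with probability at most $\iota$, then

$$-g'(\zeta)\ge c_0\,g(\zeta)(1-g(\zeta))\ln(1/\iota),\tag{16}$$

where $c_0>0$ is an absolute constant.

Fix $u\ne v$. For $S\subseteq V\setminus\{u,v\}$, define the conditional log odds ratio of $(x_u,x_v)$ by

$$\Lambda_S(x;a,c)=\ln\frac{\mu(a,c\mid x_S)\,\mu(0,0\mid x_S)}{\mu(a,0\mid x_S)\,\mu(0,c\mid x_S)}.$$

Write $\Lambda=\Lambda_{V\setminus\{u,v\}}$.

**Lemma 8.** *Assume the hypotheses of Theorem 3, and let $0<\eta\le1/2$. There is a set $S_0$ of size at most $K_0=K_0(k,\beta,q,\eta)$ such that $\|\Lambda_S-\Lambda\|_\infty\le2\eta$ whenever $S\supseteq S_0$.*

*Proof.* Let $H_1$ consist of the sets of strength $\beta$ that contain both $u$ and $v$. Let $H_2$ consist of the other sets of strength $\beta$. Since $q_{2b}\ge q$, we have $|H_1|\le\ln(1/q)/\beta$. Put $\zeta_0=1-e^{-b\beta}$ and $\zeta_1=1-e^{-2b\beta}$. Define $\iota$ by

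$$c_0(\zeta_1-\zeta_0)\ln(1/\iota)=\ln\frac1{q\eta}.$$

Let $g$ be the probability that $u\nleftrightarrow v$ in percolation on $H_2$ with parameter $\zeta$. Lower $\zeta$ continuously from $\zeta_1$ to $\zeta_0$. Whenever a set is pivotal with probability at least $\iota$, delete it. Initially $g\ge q$, and $g$ never decreases. A deletion raises $g$ by at least $\zeta_0\iota$, so there are at most $1/(\zeta_0\iota)$ deletions. Between deletions, (16) applies. Integrating it shows that finally $g=1$ or $g/(1-g)\ge1/\eta$. In both cases $g\ge1-\eta$.

Let $S_0$ consist of the nodes other than $u,v$ in the deleted sets and in the sets of $H_1$. Condition on $x_S$ for some $S\supseteq S_0$. The deleted potentials become one-node fields or constants. The potentials of $H_1$ become a function of $(x_u,x_v)$, which contributes exactly $\Lambda$ to $\Lambda_S$. So $\Lambda_S-\Lambda$ is the log odds ratio in the conditional model with $H_1$ removed. In that model $P_b(u\nleftrightarrow v)\ge1-\eta$. Applying (14) in both directions gives $|\Lambda_S-\Lambda|\le-\ln(1-\eta)\le2\eta$. ∎

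### 3.5 Proof of the Main Theorems

*Proof of Theorem 1.* Take zero fields and $\psi_A=w_A\mathbf 1[x_A\text{ is constant}]$. Expand $e^{\psi_A}=1+(e^{w_A}-1)\mathbf 1[x_A\text{ is constant}]$. This shows that $x$ is obtained by drawing $\omega$ with weight $2^{\#\text{clusters}}\prod_{A\in\omega}(e^{w_A}-1)$ and giving each cluster an independent uniform letter.

Opening $A$ removes at most $k-1$ clusters. So the conditional odds that $A$ is open, given all other sets, are at least $(e^{w_A}-1)/b\ge e^{w_A/b}-1$. Hence $\omega$ dominates $P_{1/b}$. For the pair attaining $q_{1/b}$, this gives $d:=\mu(x_u\ne x_v)\le q_{1/b}/2$.

The perturbation changes one coupling by $4\epsilon$. It changes $d$ to some $d'\ge de^{-2\epsilon}$. The symmetrized Kullback–Leibler divergence between $\mu_j$ and $\mu_0$ is therefore

$$2\epsilon(d-d')\le4\epsilon^2d\le2\epsilon^2q_{1/b}.$$

The success events for the $N+1$ models are disjoint. So the success event of some $j\ge1$ has probability at least $3/4$ under $\mu_j$ and at most $1/(4N)$ under $\mu_0$. With $n$ samples, data processing gives

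$$2n\epsilon^2q_{1/b}\ge\tfrac34\ln(3N)-\tfrac14\ln4\ge\tfrac13\ln(3N).\qquad∎$$

*Proof of Theorem 2.* Only potentials on supersets of $A$ contribute to (2). So, for distinct $u,v\in A$,

$$|\theta^*_{A,a}|\le b\sum_{A'\ni u,v}w_{A'}\le\ln(1/q_b).$$

The last step holds because $u\nleftrightarrow v$ forces all these sets to be closed. Next, (7) applied to $\mathbf 1[x_A=a]$ gives $\|G\|_\infty\le(1+\lambda)b/2\le b$. Expanding $\|\theta^{j+1}-\theta^*\|_2^2$ and summing over $j$, we obtain

$$\frac1n\sum_{j=1}^n\langle G(\theta^j;z_j),\theta^*-\theta^j\rangle\le\frac{M(\ln^2q_b+b^2)}{2\sqrt n}.$$

The pair $z_j$ is independent of $\theta^j$. Take expectations, and apply Propositions 1 and 2 with $\lambda=n^{-1/4}$. By convexity of the norm,

$$\mathbb E\|\widehat\theta-\theta^*\|_\infty\le\frac{M(\ln^2q_b+b^2)+2/\kappa}{\kappa'}\,n^{-1/4}.$$

The prefactor is at most $(p/sq_b)^{Ck}$. ∎

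*Proof of Theorem 3.* Put $\eta=\min(\epsilon,1)/(9\cdot2^{k-2})$, and take $K_0$ from Lemma 8. By Lemma 7, every assignment to at most $2K_0+2$ nodes has probability bounded below independently of $p$. There are $p^{O(1)}$ such assignments. By the Chernoff bound, $K\ln(p/\delta)$ samples estimate all their probabilities within a factor $e^{\eta/4}$, with probability at least $1-\delta$. On this event, the empirical log odds ratios satisfy $\|\widehat\Lambda_S-\Lambda_S\|_\infty\le\eta$ for every pair and all $|S|\le2K_0$.

For each pair, search exhaustively, in the manner of [2, 13], for a set $S$ of size at most $K_0$ such that

$$\|\widehat\Lambda_S-\widehat\Lambda_{S\cup S'}\|_\infty\le6\eta\qquad\text{for all }|S'|\le K_0.$$

By Lemma 8, the set $S_0$ passes this test. Taking $S'=S_0$ shows that every set that passes has $\|\widehat\Lambda_S-\Lambda\|_\infty\le9\eta$. By (2), each coupling on a set containing the pair is a signed sum of at most $2^{k-2}$ values of $\Lambda$. Substituting $\widehat\Lambda_S$ estimates it within $\epsilon$. ∎

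*Proof of Corollary 4.* Statement 2 implies 1. Statement 1 implies 3, by Theorem 1 with $N=1$ and strengths $bt$ on $H$. Adding one pair to $H$ lowers $q_t(H)$ by at most a factor $e^t$. So 3 implies 2, by Theorem 2.

For the last claim, suppose $K\ln p$ samples suffice. Apply Theorem 1 to $N$ copies of a fixed $H$ with strengths $bt$, and let $N\to\infty$. This gives $q_t(H)\ge1/(6K\epsilon^2)$. The converse is Theorem 3. ∎

## 4 Examples

**Small cuts.** Suppose any two nodes can be separated by removing sets of total strength at most $c$. Then $q_t\ge e^{-tc}$. This covers logarithmic width, and it covers trees of any degree.

It also covers loopy networks of hubs. Start from any graph of degree at most $d$. Join each of its nodes to every node of a private graph, of arbitrary size and degree at most $d$. With strengths $\beta$, we have $q_t\ge e^{-t\beta(d+1)}$, although every original edge now joins two hubs.

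**Large cuts.** Join two hubs by $m$ disjoint paths of length $\ell$, with strengths $\beta$. The minimum cut between the hubs is $m\beta$. However,

$$q_t\ge\min\big(e^{-2t\beta},\,1-m(1-e^{-t\beta})^\ell\big).$$

This is bounded below once $\ell$ is a large enough multiple of $\ln m$.

**A power of $p$ is needed in Theorem 2.** Use spins $\sigma_i=\pm1$, and let $m=p-2\ge8$. For $\xi\in\{\pm1\}^m$, define

$$\mu_\xi(\sigma)\propto\exp\Big(\frac{\sigma_1+\sigma_2}{2\sqrt m}\sum_{j>2}\xi_j\sigma_j-B\sigma_1\sigma_2\Big),\qquad B=\frac m2\ln\cosh\frac1{\sqrt m}\in\Big[\frac5{24},\frac14\Big].$$

Here $s=1/2$ and $q_b\ge e^{-1}(1-4/m)^m\ge10^{-3}$. The coupling of $\{1,2\}$ has absolute value $4B\ge5/6$. An estimator of accuracy $1/3$ therefore distinguishes every $\mu_\xi$ from the uniform law.

Put $t=\tanh(1/\sqrt m)$. The density of $\mu_\xi$ with respect to the uniform law is $1$ if $\sigma_1\ne\sigma_2$, and $\prod_j(1+t\xi_j\sigma_1\sigma_j)$ otherwise. For $n$ samples and uniform $\xi$, the $\chi^2$ divergence of the mixture from the uniform law satisfies

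$$1+\chi^2=\mathbb E_{\xi,\xi'}\Big(\tfrac12+\tfrac12\prod_j(1+t^2\xi_j\xi_j')\Big)^n\le\cosh(nt^2)^m\le e^{n^2/(2m)}.$$

For $n\le\sqrt m$, the total variation distance is then below $1/2$. Success probability $3/4$ thus requires more than $\sqrt{p-2}$ samples.

## 5 Conclusions and Path Forward

For arbitrary interactions of prescribed strength, the difficulty of learning is governed by how tightly two nodes can be tied together. When the one-node marginals are nondegenerate and no pair is locked, screening random clusters learns all couplings in polynomial time, whatever the degrees and the fields.

Three questions remain open. Theorem 2 has a running-time exponent that depends only on $k$, and Theorem 3 has logarithmic sample complexity, but we do not know whether one estimator can have both. The temperatures in Theorems 1 and 2 differ by the factor $b^2$, which we have not tried to minimize. Finally, the criterion (3) ignores cancellations between interactions. It therefore does not cover the dense random models of [14, 15], and a criterion covering both settings is still missing.
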